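\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ABA}{\mathrm{ABA}}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\rr}{\mathtt{r}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\ABAf}{\ABA^{\mathtt{f}}}
\newcommand{\ABAc}{\ABA^{\mathtt{c}}}
\newcommand{\lex}{<^{\min}_{\exists}}
\newcommand{\lall}{<^{\min}_{\forall}}
\newcommand{\lbar}{<^{\overline{\min}}_{\forall}}
\newcommand{\down}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\twotwo}{\mathbf{2{+}2}}
\newcommand{\twoone}{\mathbf{2{+}1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
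\newcommand{\JJ}{\mathcal{J}}
\newcommand{\clique}{\mathrm{CLIQUE}}

\title{Trading Asymmetric Attacks for Priorities\\ in Flat Assumption-Based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priorities in assumption-based argumentation can be compiled into asymmetric attacks. This paper asks for the converse: can asymmetric attacks be compiled into priorities over a framework that is closed under contraposition? We consider finite flat frameworks that have a stable extension, and translations that keep the $n$ original assumptions and preserve the stable extensions on them. The answer depends on the shape of the priority order. Under the lifting of $\ABA^+$, polynomial size and three new assumptions suffice over every order that is not an interval order. Over interval orders, size $2^{n^{\Omega(1)}}$ is needed in the worst case, even with $n^{1-\delta}$ new assumptions for any fixed $\delta>0$. Under the two universal liftings of Heyninck, Pardo and Stra{\ss}er, the same holds with weak orders in place of interval orders. With the same allowance of new assumptions, each additional priority level can give a saving of this magnitude. Finally, under the lifting of $\ABA^+$ and without new assumptions, contrapositive frameworks over one finite order translate at polynomial size into those over another iff the second order contains the first. All lower bounds are unconditional.
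\end{abstract}

\section{Introduction}

In assumption-based argumentation ($\ABA$) \cite{BDKT} there are two ways to make one side of a conflict prevail. One can let the attack go in one direction only, or one can let it go in all directions and add priorities. Heyninck, Pardo and Stra{\ss}er \cite{HPS} reduce the second way to the first: their translation writes the priorities into the language and keeps only the attacks that succeed. They also single out closure under contraposition, which says that attacks go in all directions, as a condition under which priorities respect consistency. Their translation does not preserve this condition.

In this paper we ask whether there is a translation in the other direction. \emph{Can all the asymmetry of a framework be moved into its priorities, and which priority orders are able to carry it?} We study finite flat frameworks and their stable extensions. If size does not matter the question is trivial, since any non-empty family of stable extensions is the family of maximal consistent sets of some contrapositive framework. We therefore ask for translations of polynomial size that keep the original assumptions and add few new ones.

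We settle this question for every priority order and for each of the three liftings of \cite{HPS}. The table gives the worst-case size needed for a framework that has $n$ assumptions, size polynomial in $n$, and at least one stable extension.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
priority order of the target & $\lex$ & $\lall$ or $\lbar$\\ \hline
a weak order (e.g.\ a total preorder) & $2^{n^{\Omega(1)}}$ & $2^{n^{\Omega(1)}}$\\
an interval order that is not weak & $2^{n^{\Omega(1)}}$ & polynomial\\
not an interval order & polynomial & polynomial
\end{tabular}
\end{center}

\noindent
The upper bounds use at most four values and three new assumptions. The lower bounds allow any number of values and $n^{1-\delta}$ new assumptions, for any fixed $\delta>0$. This allowance is nearly optimal, since two priority levels suffice once $2n$ new assumptions are available.

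\textbf{Outline of the paper:} Section~\ref{sec:aba} fixes the definitions. Section~\ref{sec:cons} describes the extensions of contrapositive frameworks and relates frameworks to monotone circuits. Section~\ref{sec:upper} gives the translations, and Section~\ref{sec:lower} the lower bound. In Section~\ref{sec:between} we translate between contrapositive frameworks over different finite orders. We determine when polynomial size is possible in two settings: for the universal liftings with boundedly many new assumptions, and for $\lex$ with none. Section~\ref{sec:related} discusses earlier work.

\section{Assumption-Based Argumentation}\label{sec:aba}

We follow \cite{HPS}, restricted to the finite flat case.

\begin{definition}[Framework]
A \emph{framework over} a non-empty preordered set $(Q,\leq)$ of values consists of a finite language $\mathcal L$, a finite set $\mathcal R$ of rules $\varphi_1,\ldots,\varphi_j\to\varphi$ with $j\geq0$, a non-empty set $Ab\subseteq\mathcal L$ of assumptions, a set $\overline A\subseteq\mathcal L$ of contraries for each $A\in Ab$, and a valuation $\upsilon:Ab\to Q$. It is required to be \emph{flat}: no assumption is the head of a rule. The \emph{size} $|G|$ of a framework $G$ is the total length of $\mathcal L$, $\mathcal R$ and the sets of contraries.
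\end{definition}

We write $<$ for the strict part of $\leq$, and $A<B$ for $\upsilon(A)<\upsilon(B)$. Let $\down A=\{B\in Ab:B<A\}$. An enumeration of assumptions is \emph{top-down} if $B$ precedes $A$ whenever $A<B$. We write $\Delta\vdash\varphi$ if $\varphi$ has a deduction tree in which the set of assumptions that occur is exactly $\Delta$. Finally, $[j]=\{1,\ldots,j\}$.

\begin{definition}[Liftings]
Let $\min(\Delta)$ be the set of $<$-minimal elements of $\upsilon(\Delta)$, and let $\overline{\min}(\Delta)=\{\alpha\in\upsilon(\Delta):\beta\not<\alpha\text{ for some }\beta\in\min(\Delta)\}$. For $\Delta\neq\emptyset$:
\begin{center}
\begin{tabular}{lcl}
$\Delta\lex A$ & iff & $\beta<\upsilon(A)$ for some $\beta\in\min(\Delta)$,\\[1mm]
$\Delta\lall A$ & iff & $\beta<\upsilon(A)$ for all $\beta\in\min(\Delta)$,\\[1mm]
$\Delta\lbar A$ & iff & $\beta<\upsilon(A)$ for all $\beta\in\overline{\min}(\Delta)$.
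\end{tabular}
\end{center}
The empty set is below no assumption. The first lifting is that of $\ABA^+$ \cite{CT}. We call the other two \emph{universal}, and let $\lhd$ range over all three.
\end{definition}

\begin{definition}[Defeat and semantics]
Let $\Delta,\Theta\subseteq Ab$.
\begin{itemize}
\item $\Delta$ \emph{attacks} $A$ if $\Delta'\vdash\varphi$ for some $\Delta'\subseteq\Delta$ and $\varphi\in\overline A$. It \emph{$\dd$-defeats} $A$ if such a $\Delta'$ can be chosen for which $\Delta'\lhd A$ fails. It attacks or $\dd$-defeats $\Theta$ if it does so to a member of $\Theta$.
\item $\Delta$ \emph{reverse-defeats} $\Theta$ if $\Theta'\vdash\varphi$ and $\Theta'\lhd A$ for some $\Theta'\subseteq\Theta$, $A\in\Delta$ and $\varphi\in\overline A$. It \emph{$\rr$-defeats} $\Theta$ if it $\dd$-defeats or reverse-defeats $\Theta$.
\end{itemize}
Let $\xx\in\{\dd,\rr\}$. A set that does not $\xx$-defeat itself is \emph{$\xx$-admissible} if it $\xx$-defeats every set that $\xx$-defeats it, and \emph{$\xx$-stable} if it $\xx$-defeats $\{A\}$ for every assumption $A$ outside it. The $\subseteq$-maximal $\xx$-admissible sets are \emph{$\xx$-preferred}.
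\end{definition}

An \emph{$\ABAf$ framework} is one without priorities, so that both kinds of defeat are just attack.

\begin{definition}[Contraposition]\label{def:contra}
A framework is \emph{contrapositive}, or an \emph{$\ABAc$ framework}, if whenever $\Delta\vdash\varphi$ with $\varphi\in\overline A$, and $B\in\Delta$, we have $(\Delta\cup\{A\})\setminus\{B\}\vdash\psi$ for some $\psi\in\overline B$.
\end{definition}

\begin{remark}
The condition is written without brackets in \cite{HPS}. The bracketing matters only for $\Delta=\{A\}$, where ours says that an assumption that attacks itself on its own is attacked by $\emptyset$. This is needed for Proposition~\ref{prop:ext}, and hence for our proofs of the lower bounds.
\end{remark}

\begin{example}
Let $Ab=\{p,q\}$, $\mathcal R=\{p\to\overline q;\ q\to\overline p\}$ and $p<q$. This framework is contrapositive. In its translation according to \cite{HPS}, the copy of $q$ attacks the copy of $p$ but not conversely, so contraposition is lost.
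\end{example}

\begin{definition}[Shapes of orders]
A preorder $Q$ \emph{contains} a preorder $P$ if there is a map $\iota:P\to Q$ such that $p<p'$ iff $\iota(p)<\iota(p')$. Let $\twotwo$ consist of two unrelated two-element chains, and $\twoone$ of a two-element chain and an unrelated point. $Q$ is an \emph{interval order} if it does not contain $\twotwo$, and a \emph{weak order} if it does not contain $\twoone$ (cf.\ \cite{Fishburn}).

The pair $(Q,\lhd)$ is \emph{narrow} if $Q$ is a weak order, or if $Q$ is an interval order and $\lhd$ is $\lex$. Otherwise it is \emph{wide}. A framework evaluated under $\lhd$ is narrow if its pair $(Q,\lhd)$ is.
\end{definition}

A weak order splits into linearly ordered \emph{levels}, and the three liftings coincide on it. Every weak order is an interval order. So for narrow frameworks we can always assume an interval order and the lifting $\lex$.

\begin{definition}[Representation]
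A framework $G$ with assumptions $Ab\cup X$, where $X\cap Ab=\emptyset$, \emph{represents} a family $\F\subseteq\wp(Ab)$ \emph{with $|X|$ new assumptions} if
\[
\F=\{E\cap Ab: E\text{ is $\dd$-stable in }G\}.
\]
The representation is \emph{one-to-one} if $E\mapsto E\cap Ab$ is injective on the $\dd$-stable sets.
\end{definition}

\section{Some considerations on $\ABAc$}\label{sec:cons}

This section collects two tools. Both are close to known results (see Section~\ref{sec:related}), and we prove them in the form that we need.

\subsection{Conflicts and extensions}

A \emph{conflict} is a set $\Delta\cup\{A\}$ such that $\Delta\vdash\varphi$ for some $\varphi\in\overline A$. Conflicts need not be $\subseteq$-minimal. A set is \emph{consistent} if it includes no conflict. A member $A$ of a conflict $C$ is a \emph{target} of $C$ unless $C\setminus\{A\}\lhd A$. If no member of $C$ is below $A$, then $A$ is a target. Under $\lex$ the converse holds too.

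\begin{lemma}\label{lem:target}
In an $\ABAc$ framework:
\begin{enumerate}
\item $\Delta$ $\dd$-defeats $A$ iff $A$ is a target of a conflict $C$ with $C\setminus\{A\}\subseteq\Delta$.
\item $\Delta$ reverse-defeats $\Theta$ iff some conflict $C$ has a member $A\in\Delta$ that is not a target and satisfies $C\setminus\{A\}\subseteq\Theta$.
\end{enumerate}
In particular, for $\xx\in\{\dd,\rr\}$, a set $\xx$-defeats itself iff it is inconsistent.
\end{lemma}

\begin{proof}
By contraposition, $C\setminus\{A\}$ deduces a contrary of $A$ for every conflict $C$ and every $A\in C$. Conversely, a set that deduces a contrary of $A$ equals $C\setminus\{A\}$ or $C$ for some conflict $C\ni A$. So it suffices to show that $C\lhd A$ iff $C\setminus\{A\}\lhd A$.

If no member of $C$ is below $A$, both sides fail. Otherwise $\min(C)=\min(C\setminus\{A\})$, which settles $\lex$ and $\lall$. If either side holds for $\lbar$, then $\upsilon(A)$ is above all of $\min(C)$, and hence $\overline{\min}(C)=\overline{\min}(C\setminus\{A\})$. The last claim follows because every conflict has a minimal member, which is a target.
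\end{proof}

To \emph{complete} a consistent set along an enumeration of the remaining assumptions is to go through them in order, adding each one that keeps the current set consistent.

\begin{proposition}\label{prop:ext}
In an $\ABAc$ framework, under any of the liftings, the $\dd$-stable, $\rr$-stable, $\dd$-preferred and $\rr$-preferred sets coincide. Call them the \emph{extensions}. Completing $\emptyset$ along a top-down enumeration yields an extension. Under $\lex$, a consistent set $E$ is an extension iff
\begin{equation}\tag{$*$}\label{eq:P}
(E\setminus\down A)\cup\{A\}\text{ is inconsistent for every assumption }A\notin E .
\end{equation}
\end{proposition}

\begin{proof}
If a consistent $E$ reverse-defeats $\{A\}$, there is a conflict $\{A,B\}$ with $A<B\in E$. Then $E$ also $\dd$-defeats $A$. So the two notions of stability agree. Stable sets are maximal consistent. They are also admissible, since a defeater of a stable set has a member outside it. Hence they are preferred.

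Let $\Delta$ be $\xx$-admissible, and complete it along a top-down enumeration. We show that the result is stable. Let $A$ be rejected when the current set is $D$. Then $D\cup\{A\}$ includes conflicts, and all of them contain $A$. Suppose that $A$ is a target of none of them. Write $\up C$ for the set of assumptions that belong to $C$ or are above a member of $C$, and choose a conflict $C\subseteq D\cup\{A\}$ with $\up C$ minimal.

Some minimal member $B$ of $C$ is below $A$. As the enumeration is top-down, $B\in\Delta$. Now $C\setminus\{B\}$ $\dd$-defeats $B$, so $\Delta$ $\xx$-defeats $C\setminus\{B\}$. Let $C'\subseteq D\cup\{A\}$ be the conflict that Lemma~\ref{lem:target} provides for this defeat.
\begin{itemize}
\item If it is a $\dd$-defeat, then all of $C'$ except one target lies in $\Delta$. Since $A\in C'\setminus\Delta$, this target is $A$, contrary to the supposition.
\item If it is a reverse defeat, then $C'\setminus\{B'\}\subseteq C\setminus\{B\}$ for some $B'$ that is above a member of $C'\setminus\{B'\}$. Then $\up C'\subseteq\up C\setminus\{B\}$, contrary to the choice of $C$.
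\end{itemize}
So $D$ $\dd$-defeats $A$, and the completed set is stable. It follows that preferred sets are stable. The second claim follows since $\emptyset$ is admissible, and \eqref{eq:P} restates Lemma~\ref{lem:target}(1).
\end{proof}

Thus our results do not depend on whether the target uses reverse defeat, or on whether it uses stable or preferred semantics. Also, only non-empty families can be represented in $\ABAc$.

\subsection{On the relation between frameworks and circuits}

A \emph{monotone circuit} on $Ab$ has the assumptions as inputs, the constants $0$ and $1$, and binary gates $\wedge$ and $\vee$. It is evaluated on sets of assumptions. We define the \emph{supports} of a gate recursively. An input $A$ has the support $\{A\}$, the constant $1$ has the support $\emptyset$, and $0$ has none. The supports of $\gamma_1\vee\gamma_2$ are those of $\gamma_1$ and those of $\gamma_2$. The supports of $\gamma_1\wedge\gamma_2$ are the unions of one support of each. A gate is true on $\Delta$ iff $\Delta$ includes one of its supports.

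\begin{lemma}\label{lem:circ}
Let $n=|Ab|$.
\begin{enumerate}
\item In a framework of size $s$, the properties ``$\Delta$ is inconsistent'' and ``every assumption is in $\Delta$ or is attacked by $\Delta$'' have monotone circuits of size $O(s^2)$. Over a fixed finite $Q$, the same holds with ``$\dd$-defeated'' in place of ``attacked''.
\item For each monotone circuit $c$ on $Ab$ with $c(\emptyset)=0$, and each valuation, there is an $\ABAc$ framework $G(c)$ of size $O(n(n+|c|))$ whose conflicts are the supports of $c$. In it, $\Delta$ is inconsistent iff $c(\Delta)=1$.
\item \emph{(Berkowitz; see \cite{Wegener}.)} If a family of $w$-element subsets of $Ab$ is recognized by a Boolean circuit of size $s$, then ``$\Delta$ is in the family or $|\Delta|>w$'' has a monotone circuit of size polynomial in $s+n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Unroll $s$ rounds of forward chaining, each of which takes $O(s)$ gates. For $\dd$-defeat, first split the rules so that bodies have length at most two. Then, in the spirit of \cite{HPS}, annotate each sentence with the set of values used in its deduction. Whether an attack is a $\dd$-defeat depends only on this set and on the attacked assumption.

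(2) For each $A\in Ab$ and gate $\gamma$, take new sentences $\gamma^{A,0}$ and $\gamma^{A,1}$. Use the rules $\to A^{A,1}$, $\to1^{A,0}$, and $B\to B^{A,0}$ for assumptions $B\neq A$. For $i,j\in\{0,1\}$ add
\[
\begin{array}{ll}
\gamma_1^{A,i}\to\gamma^{A,i}\ \text{ and }\ \gamma_2^{A,i}\to\gamma^{A,i} & \text{if }\gamma=\gamma_1\vee\gamma_2,\\[1mm]
\gamma_1^{A,i},\gamma_2^{A,j}\to\gamma^{A,\max(i,j)} & \text{if }\gamma=\gamma_1\wedge\gamma_2 .
\end{array}
\]
By induction, $\Delta\vdash\gamma^{A,0}$ iff $A\notin\Delta$ and $\Delta$ is a support of $\gamma$. Likewise, $\Delta\vdash\gamma^{A,1}$ iff $A\notin\Delta$ and $\Delta\cup\{A\}$ is a support of $\gamma$. Putting $\overline A=\{c^{A,1}\}$ gives both contraposition and the stated conflicts.

(3) Push the negations to the inputs, and replace $\neg A$ by ``at least $w$ of the other inputs are true''. The resulting monotone circuit $c'$ is correct on $w$-element sets. Take $(c'\wedge[|\Delta|\geq w])\vee[|\Delta|>w]$. Thresholds have monotone circuits of polynomial size.
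\end{proof}

\begin{remark}
A non-empty $\subseteq$-antichain $\F$ is represented without priorities by $G(\bigwedge_{E\in\F}\bigvee_{A\notin E}A)$. So from here on only size is at stake.
\end{remark}

\section{Translating $\ABAf$ into $\ABAc$}\label{sec:upper}

The translations use the source framework only through the following data.

\begin{definition}[Description]
A \emph{description} of $\F\subseteq\wp(Ab)$ is a pair $(f,g)$ of monotone circuits such that $\F=\{E:f(E)=0\text{ and }g(E)=1\}$, and $f(E\cup\{A\})=1$ whenever $E\in\F$ and $A\in Ab\setminus E$.
\end{definition}

By Lemma~\ref{lem:circ}(1), the stable sets of an $\ABAf$ framework have a description of polynomial size. So do the extensions of an $\ABAc$ framework over a fixed finite preorder.

The circuit $f$ is easily expressed by conflicts. The difficulty is to get rid of the maximal consistent sets on which $g$ fails. We use priorities to make all of them give way to one fixed member $E_0$ of $\F$.

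\begin{theorem}[Wide orders]\label{thm:upper}
Let $(Q,\lhd)$ be wide. Every non-empty family with a description of size $s$ on $n$ assumptions has a one-to-one representation by an $\ABAc$ framework over $Q$, under $\lhd$, of size $O(n(n+s))$. It uses three new assumptions under $\lex$, and two under a universal lifting.

In particular, the stable sets of any $\ABAf$ framework that has at least one are represented in this way at polynomial size.
\end{theorem}

\begin{proof}
Let $(f,g)$ describe $\F$. Fix $E_0\in\F$, and let $o=\bigvee_{A\in Ab\setminus E_0}A$. We have $f(\emptyset)=0$. Since $\F$ is an antichain,
\[
E\in\F\setminus\{E_0\}\quad\text{iff}\quad f(E)=0\text{ and }o(E)=g(E)=1 .
\]
In both cases below, all members of $Ab$ get the same value.

\emph{The lifting $\lex$.} Here $Q$ contains $\twotwo$. Add assumptions $\ell,u,r$, and choose the values so that the only strict comparisons are $\ell<u$ and $A<r$ for $A\in Ab$. Take $G(c)$ for
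\[
c=f\vee(\ell\wedge u)\vee(\ell\wedge r)\vee(r\wedge o)\vee(u\wedge o\wedge g).
\]
A consistent set containing $\ell$ has the form $E\cup\{\ell\}$ with $E\subseteq Ab$ and $f(E)=0$. Condition \eqref{eq:P} for $u$ says that $E\cup\{u\}$ is inconsistent, that is, $E\in\F\setminus\{E_0\}$. In that case \eqref{eq:P} also holds for $A\in Ab\setminus E$, because $f(E\cup\{A\})=1$, and for $r$, because $\{\ell,r\}$ is inconsistent.

An extension without $\ell$ contains $r$, by \eqref{eq:P} and the consistency of $\{u,r\}$. So it is included in the consistent set $E_0\cup\{u,r\}$, and equals it by maximality. This set is an extension: it is maximal consistent, and $\down A=\emptyset$ for every $A$ outside it.

Thus the extensions are $E_0\cup\{u,r\}$ and the sets $E\cup\{\ell\}$ with $E\in\F\setminus\{E_0\}$.

\emph{The universal liftings.} Here $Q$ contains $\twoone$. Add assumptions $u,z$, and let the only strict comparisons be $A<u$ for $A\in Ab$. Take $G(c)$ for
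\[
c=f\vee(u\wedge o)\vee(u\wedge o\wedge g\wedge z).
\]
The third disjunct does not affect consistency, but it contributes conflicts. The assumption $u$ is a target of each of these, since $\upsilon(z)$ is a minimal value that is not below $\upsilon(u)$. It is not a target of the conflicts $\{u,A\}$ from the second disjunct. Members of $Ab$ are targets of all conflicts that contain them.

Every extension contains $z$, by maximality. An extension containing $u$ must be $E_0\cup\{u,z\}$, and this set is stable because of the conflicts $\{u,A\}$. A consistent set $E\cup\{z\}$ with $E\subseteq Ab$ $\dd$-defeats $u$ iff $o(E)=g(E)=1$, that is, iff $E\in\F\setminus\{E_0\}$. It then also $\dd$-defeats each $A\in Ab\setminus E$, because $f(E\cup\{A\})=1$.

Thus the extensions are $E_0\cup\{u,z\}$ and the sets $E\cup\{z\}$ with $E\in\F\setminus\{E_0\}$.
\end{proof}

\begin{remark}
The translation is computable in polynomial time once $E_0$ is given. The work of finding one stable set cannot be avoided, since Proposition~\ref{prop:ext} extracts one from any $\ABAc$ representation in polynomial time. The contraries of $G(c)$ are new sentences. So the rules of the source can be added without changing any attack, and then its conclusions are preserved as well.
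\end{remark}

With linearly many new assumptions, the shape of the order ceases to matter.

\begin{proposition}\label{prop:many}
Every non-empty family with a description of size $s$ on $n$ assumptions is represented, with $2n$ new assumptions, by an $\ABAc$ framework over the two-element chain of size polynomial in $n+s$. The representation need not be one-to-one.
\end{proposition}

\begin{proof}
Fix $E_0\in\F$. Let $\pi(\Delta)=\Delta$ for $\Delta\in\F$, and $\pi(\Delta)=E_0$ otherwise. Put $Ab$ on the lower level, and new assumptions $A^+,A^-$ for $A\in Ab$ on the upper level. The \emph{code} of $\Delta$ is $\{A^+:A\in\Delta\}\cup\{A^-:A\notin\Delta\}$. Pushing negations to the inputs gives monotone circuits $c_A$ on the new assumptions such that $c_A$ is true on the code of $\Delta$ iff $A\notin\pi(\Delta)$. Take $G(c)$ for $c=\bigvee_A(A^+\wedge A^-)\vee\bigvee_A(A\wedge c_A)$. By \eqref{eq:P}, a set is an extension iff its upper part is the code of some $\Delta$ and its lower part is $\pi(\Delta)$.
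\end{proof}

\section{The cost of translating into narrow frameworks}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} fails for every narrow pair.

\begin{theorem}[Narrow orders]\label{thm:lower}
For each $\delta>0$ there is $\varepsilon>0$ such that the following holds for infinitely many $n$. There is an $\ABAf$ framework with $n$ assumptions, size polynomial in $n$, and a non-empty family $\HH$ of stable sets, such that an $\ABAc$ framework representing $\HH$ has size at least $2^{n^\varepsilon}$ if
\begin{enumerate}
\item it is narrow and has at most $n^{1-\delta}$ new assumptions, or
\item it has no priorities, whatever the number of new assumptions.
\end{enumerate}
\end{theorem}

We identify graphs on $[m]$ with their edge sets, and write $K_m$ for the complete graph. Put $M=\binom m2$ and $k=\lfloor\frac14(m/\log m)^{2/3}\rfloor$. Let $\clique$ be the Boolean function that says whether a graph on $[m]$ has a $k$-clique. Alon and Boppana \cite{AB}, strengthening a result of Razborov, proved that its monotone circuits have size $\exp(\Omega((m/\log m)^{1/3}))$. Throughout, $m$ is large, so that:
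\begin{equation}\tag{AB}\label{eq:AB}
\text{a monotone circuit of size $O(m^2s^2)$ for $\clique$ forces }s\geq2^{m^{1/4}}.
\end{equation}

We will apply this to \emph{test sets}. A test set $T(H)$ consists of a fixed set of assumptions, together with one further assumption for each edge that is \emph{missing} from the graph $H$. In a framework of size $s$, the property ``$T(H)$ is consistent'' has a monotone circuit in $H$ of size $O(s^2)$. To see this, fix the other inputs in the circuit of Lemma~\ref{lem:circ}(1), and take the dual circuit.

\subsection{Initial segments}

In an interval order the sets $\down B$ form a chain under inclusion. Indeed, if $A\in\down B\setminus\down B'$ and $A'\in\down B'\setminus\down B$, then $A<B$ and $A'<B'$ form a $\twotwo$. The \emph{depth} of $A$ is the number of distinct sets $\down B$ that contain $A$. An \emph{enumeration by depth} lists all assumptions by non-decreasing depth, with ties broken arbitrarily. Every $\down B$ is a final segment of such an enumeration.

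\begin{lemma}\label{lem:prefix}
In a narrow $\ABAc$ framework, let $U$ be an initial segment of an enumeration by depth, and let $E$ be an extension. Every consistent $T$ with $E\cap U\subseteq T\subseteq U$ is included in an extension.
\end{lemma}

\begin{proof}
Complete $T$ to $E'$ along a top-down enumeration. We check \eqref{eq:P} for $A\notin E'$. If $\down A\cap T=\emptyset$, then the current set had no member below $A$ when $A$ was rejected, and we are done. Otherwise the final segment $\down A$ meets $U$, so everything outside $\down A$ lies in $U$. Then $A\in U\setminus T$, whence $A\notin E$. Moreover $E\setminus\down A\subseteq E\cap U\subseteq E'$. So \eqref{eq:P} for $E$ gives \eqref{eq:P} for $E'$.
\end{proof}

Lemma~\ref{lem:prefix} says that a consistency check on an initial segment has to foresee whether the segment can be continued. We will place graphs early in the enumeration and their cliques late. There are two obstacles. The translation chooses the enumeration, and the new assumptions may announce the answers.

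\subsection{A family that is hard in every enumeration}

To deal with the first obstacle, each member of our family states where its own graphs and cliques are written.

Let $L\geq1$ and $J=L(m+M)$. Let $N$ be the least positive integer with $N\geq2J\lceil\log_23N\rceil+2J$, and put $b=J\lceil\log_23N\rceil$. Then $N=O(J\log J)$. The ground set $\Omega=[N]\times[3]$ consists of $N$ \emph{triples}. A \emph{layout} is a map
\[
\lambda:[L]\times\big([m]\cup K_m\big)\to\Omega .
\]
Its table of values is a string of $b$ bits. Its \emph{label} is this string followed by its bitwise complement, and so has $b$ zeros and $b$ ones.

The \emph{word} of $S\subseteq\Omega$ is obtained by going through the triples in the order of $[N]$. We write $0$ for a triple with exactly two elements in $S$, $1$ for a triple with three, and nothing for the others.

\begin{definition}[The family $\HH$]\label{def:H}
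Let $w=5b+L(M+k)$. A set $S\subseteq\Omega$ belongs to $\HH$ iff
\begin{enumerate}
\item $|S|=w$;
\item the word of $S$ is the label of a layout $\lambda$; and
\item for each $i\in[L]$ there are exactly $k$ vertices $v$ with $\lambda(i,v)\in S$, and $\lambda(i,e)\notin S$ for every edge $e$ between two of them.
\end{enumerate}
\end{definition}

Membership in $\HH$ is decidable in time polynomial in $N$, and $0<w<|\Omega|$.

\begin{lemma}\label{lem:layout}
For every enumeration of $\Omega$ there are a set $W\subseteq\Omega$ and an injective layout $\lambda$ with the following properties. The sets $W,\Lambda_1,\ldots,\Lambda_L$, where $\Lambda_i=\{\lambda(i,e):e\in K_m\}$, each entirely precede the next. Moreover, for graphs $H_1,\ldots,H_i$ with $0\leq i\leq L$, the set
\[
\Pi(H_1,\ldots,H_i)=W\cup\{\lambda(j,e):j\leq i,\ e\in K_m\setminus H_j\}
\]
satisfies:
\begin{itemize}
\item[(A)] If $H_1,\ldots,H_i$ all have $k$-cliques, then some member of $\HH$ consists of $\Pi(H_1,\ldots,H_i)$ and elements that come after all of $W\cup\Lambda_1\cup\dots\cup\Lambda_i$.
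\item[(B)] If $i\geq1$ and $H_i$ has no $k$-clique, then no member of $\HH$ includes $\Pi(H_1,\ldots,H_i)$.
\end{itemize}
Furthermore, every element of $\Omega$ belongs to a member of $\HH$.
\end{lemma}

\begin{proof}
Call the element of a triple that is enumerated last its \emph{tail}, and sort the triples by their tails. Reserve the first $2b$ triples. Use the next $LM$ tails for $\Lambda_1,\ldots,\Lambda_L$, in this order, and the next $Lm$ tails for the elements $\lambda(i,v)$ with $v\in[m]$. At least $LM$ tails remain. Choose $W$ inside the reserved triples so that its word is the label of $\lambda$. Then $|W|=5b$.

(A) Put $H_j=K_m$ for $j>i$, and choose a $k$-clique in every $H_j$. To $\Pi(H_1,\ldots,H_i)$ add the elements $\lambda(j,v)$ for the vertices $v$ of the $j$-th clique, for all $j\in[L]$, and add $\sum_j|H_j|$ of the remaining tails. The result has $w$ elements and meets each non-reserved triple at most once. So it has the same word as $W$, and it belongs to $\HH$.

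(B) Let $W\subseteq S\in\HH$. Each of $W$ and $S$ has exactly $2b$ triples with at least two elements, and exactly $b$ with three. So they have the same word, and the layout of $S$ is $\lambda$. If $S$ includes $\Pi(H_1,\ldots,H_i)$, then Definition~\ref{def:H}(3) gives a $k$-clique of $H_i$.

For the last claim, enumerate the triple of the given element first, choose $W$ to contain that element, and use (A).
\end{proof}

\subsection{Exhausting the new assumptions}

To deal with the second obstacle, we choose the graphs one at a time. Each choice will rule out a third of the remaining ways to select new assumptions. The sets $R_0$ and $R$ in the next lemma are empty in the proof of Theorem~\ref{thm:lower}, and are used in Section~\ref{sec:between}.

\begin{lemma}\label{lem:main}
Let a narrow $\ABAc$ framework $G$ represent $\F\subseteq\wp(Ab)$ with a set $X$ of at most $L/2$ new assumptions, where $\Omega\subseteq Ab$. Fix an enumeration by depth. Suppose that $R_0\subseteq R\subseteq Ab\setminus\Omega$, that all of $R_0$ precedes all of $\Omega$, and that
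\begin{itemize}
\item[(i)] $R\cup S\in\F$ for all $S\in\HH$;
\item[(ii)] $S\cap\Omega\in\HH$ whenever $R_0\subseteq S\in\F$.
\end{itemize}
Then $|G|\geq2^{m^{1/4}}$.
\end{lemma}

\begin{proof}
Suppose that $s=|G|<2^{m^{1/4}}$. Apply Lemma~\ref{lem:layout} to the induced enumeration of $\Omega$. For $0\leq i\leq L$, let $U_i$ be the shortest initial segment of $Ab\cup X$ that includes $W\cup\Lambda_1\cup\dots\cup\Lambda_i$. Note that $R_0\subseteq U_0$. Let $\Sigma(H_1,\ldots,H_i)$ be the set of all $E\cap X$, where $E$ is an extension of $G$ with
\[
E\cap Ab\cap U_i=\Pi(H_1,\ldots,H_i)\cup(R\cap U_i).
\]
Appending a graph can only shrink this set. By (A) and (i), it is non-empty as long as all the graphs have $k$-cliques.

Let $\vec H=(H_1,\ldots,H_{i-1})$ consist of graphs with $k$-cliques, where $1\leq i\leq L$. We claim that some graph $H$ with a $k$-clique satisfies
\begin{equation}\label{eq:shrink}
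|\Sigma(\vec H,H)|\leq\tfrac23\,|\Sigma(\vec H)|.
\end{equation}
Put $\Sigma_0=\Sigma(\vec H,K_m)$. If $|\Sigma_0|\leq\frac23|\Sigma(\vec H)|$, take $H=K_m$. So assume the contrary. Say that $\sigma\in\Sigma_0$ \emph{accepts} $H$ if the test set
\[
T_\sigma(H)=\Pi(\vec H,H)\cup\big((R\cup\sigma)\cap U_i\big)
\]
is consistent in $G$.

If $\sigma$ accepts $H$, then $H$ has a $k$-clique. Indeed, $\sigma\in\Sigma_0$ gives an extension $E$ with $E\cap U_i=T_\sigma(K_m)\subseteq T_\sigma(H)\subseteq U_i$. By Lemma~\ref{lem:prefix}, some extension includes $T_\sigma(H)$. It includes $R_0$, so (ii) and (B) apply.

Suppose that every graph with a $k$-clique were accepted by at least half of $\Sigma_0$. Draw $M+1$ members of $\Sigma_0$ uniformly and independently. A given graph with a $k$-clique is accepted by none of them with probability at most $2^{-M-1}$, and there are at most $2^M$ graphs. So for some outcome, $H$ has a $k$-clique iff one of the members drawn accepts $H$. This gives a monotone circuit of size $O(m^2s^2)$ for $\clique$, contradicting \eqref{eq:AB}.

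Hence some $H$ with a $k$-clique is accepted by fewer than half of the members of $\Sigma_0$. Every $\sigma\in\Sigma_0\cap\Sigma(\vec H,H)$ accepts $H$, since $T_\sigma(H)$ is then part of an extension. Therefore
\[
|\Sigma(\vec H,H)|\leq|\Sigma(\vec H)|-\tfrac12|\Sigma_0|\leq\tfrac23|\Sigma(\vec H)|,
\]
which proves \eqref{eq:shrink}.

Applying \eqref{eq:shrink} $L$ times gives $1\leq(2/3)^L\,2^{|X|}\leq(2\sqrt2/3)^L<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a positive integer $a$ with $(a+3)(1-\delta)<a$. Let $L=m^a$ and $\varepsilon=1/(4a+12)$. For large $m$, the number $n=|\Omega|$ is at most $m^{a+3}$. Hence $n^{1-\delta}\leq L/2$ and $n^\varepsilon\leq m^{1/4}$.

Let $c$ be the monotone circuit that Lemma~\ref{lem:circ}(3) gives for $\HH$. Reading gates as rules, we obtain an $\ABAf$ framework on $\Omega$ of polynomial size in which
\[
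\Delta\text{ attacks }A\quad\text{iff}\quad|\Delta|>w\ \text{ or }\ c(\Delta\setminus\{A\})=1 .
\]
Here $\Delta$ attacks itself iff $|\Delta|>w$. A set of at most $w$ elements attacks the assumptions outside it iff it belongs to $\HH$. So the stable sets are exactly the members of $\HH$.

Part (1) is Lemma~\ref{lem:main} with $R=\emptyset$. For part (2), the extensions of an $\ABAc$ framework without priorities are its maximal consistent sets. So a subset of $\Omega$ is consistent iff a member of $\HH$ includes it. Fix any enumeration of $\Omega$. By (A) and (B), the test set $\Pi(H)$ is consistent iff $H$ has a $k$-clique. Now apply \eqref{eq:AB}.
\end{proof}

\section{Translating between priority orders}\label{sec:between}

We now let the source be contrapositive too, and ask what it costs to change its priority order. Both results of this section use the following construction.

\begin{definition}[Cascade]
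Let $P$ be a finite preorder, and let $\mathcal K$ be a family of $w$-element subsets of a finite set $\Gamma$, where $0<w<|\Gamma|$. The \emph{cascade} of $\mathcal K$ over $P$ has a copy $\Gamma_p$ of $\Gamma$, with value $p$, for each $p\in P$. We call these copies \emph{blocks}, write $\Delta_p=\Delta\cap\Gamma_p$, and identify subsets of a block with subsets of $\Gamma$. Call $\Delta_p$ \emph{bad} if $|\Delta_p|=w$ and $\Delta_p\notin\mathcal K$. A set $\Delta$ is inconsistent iff
\begin{itemize}
\item $|\Delta_p|>w$ for some $p$, or
\item $\Delta_q$ is bad and $\Delta_p\neq\emptyset$ for some $p<q$.
\end{itemize}
\end{definition}

If $\mathcal K$ has Boolean circuits of polynomial size, then the cascade is realized by an $\ABAc$ framework of polynomial size. This follows from Lemma~\ref{lem:circ}(2), with Lemma~\ref{lem:circ}(3) applied to the bad sets.

\begin{lemma}\label{lem:cascade}
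In a cascade, under $\lex$:
\begin{enumerate}
\item If $E_p\in\mathcal K$ for all $p$, then $E$ is an extension.
\item If $E$ is an extension, $E_p\neq\emptyset$ and $p<q$, then $E_q\in\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) $E$ is consistent. For $A\in\Gamma_p\setminus E$, the set $(E\setminus\down A)\cup\{A\}$ has $w+1$ elements in $\Gamma_p$.

(2) By consistency, no $E_{q'}$ with $q'>p$ is bad. If $|E_q|<w$, take $A\in\Gamma_q\setminus E$. Then $(E\setminus\down A)\cup\{A\}$ has no bad part above $q$ and no element below $q$, so it is consistent. This contradicts \eqref{eq:P}. Hence $|E_q|=w$, and $E_q\in\mathcal K$.
\end{proof}

\subsection{Translations with few new assumptions}

\begin{theorem}[Hierarchy of levels]\label{thm:levels}
For all $h\geq2$ and $\delta>0$ there is $\varepsilon>0$ such that the following holds for infinitely many $n$. There is an $\ABAc$ framework over the $h$-element chain, with $n$ assumptions and size polynomial in $n$, such that every $\ABAc$ framework over a weak order with fewer than $h$ levels that represents its extensions with at most $n^{1-\delta}$ new assumptions has size at least $2^{n^\varepsilon}$.
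\end{theorem}

\begin{proof}
Take the cascade of $\HH$ over $1<\dots<h$, with blocks $\Omega_1,\ldots,\Omega_h$. Choose $a$, $L$ and $\varepsilon$ as in the proof of Theorem~\ref{thm:lower}. Again $n=h|\Omega|\leq m^{a+3}$ for large $m$.

In a representing framework as in the statement, let $d_p$ be the least depth of a member of $\Omega_p$. There are fewer than $h$ depths, so $d_p\leq d_{p+1}$ for some $p$. Thus some $x\in\Omega_p$ precedes all of $\Omega_{p+1}$ in a suitable enumeration by depth. Let $R$ consist of a member of $\HH$ in each block other than $\Omega_{p+1}$. By Lemma~\ref{lem:layout} we can arrange that $x\in R$. By Lemma~\ref{lem:cascade}, the hypotheses of Lemma~\ref{lem:main} hold for $\Omega_{p+1}$, $R$ and $R_0=\{x\}$.
\end{proof}

Fix a lifting. Say that $P$ \emph{translates into $Q$ with $t$ new assumptions} if the extensions of every $\ABAc$ framework over $P$ are represented, with at most $t$ new assumptions, by an $\ABAc$ framework over $Q$ of polynomially bounded size.

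\begin{corollary}\label{cor:all}
Under either universal lifting, the following are equivalent for finite preorders $P$ and $Q$:
\begin{enumerate}
\item $P$ translates into $Q$ with $t$ new assumptions, for some constant $t$.
\item $P$ translates into $Q$ with two new assumptions.
\item $Q$ contains $P$ or contains $\twoone$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (3). If $Q$ contains $P$, we only change the valuation, since the liftings depend only on strict comparisons. If $Q$ contains $\twoone$, we use Theorem~\ref{thm:upper}. So (2) holds, and (2) implies (1).

Now let $Q$ be a weak order that does not contain $P$. If $P$ is a weak order, it has more levels than $Q$, and Theorem~\ref{thm:levels} refutes (1). Otherwise Theorem~\ref{thm:upper} represents the family $\HH$ of Theorem~\ref{thm:lower} over $P$, at polynomial size and with two new assumptions. Then (1) would represent $\HH$ over $Q$ at polynomial size with $t+2$ new assumptions, contradicting Theorem~\ref{thm:lower}.
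\end{proof}

In this setting the finite chains form a strict hierarchy. All finite orders that are not weak are equivalent to one another and lie above every finite chain.

\subsection{Translations without new assumptions}

The translation into $\ABAf$ in \cite{HPS} only renames the assumptions. If we impose the same restriction, then under $\lex$ no finite order can stand in for all the others.

\begin{theorem}[Rigidity]\label{thm:rigid}
Use the lifting $\lex$, and let $P$ be a finite preorder. For all large $m$ there is an $\ABAc$ framework $F$ over $P$, of size polynomial in $m$, with the following property. If an $\ABAc$ framework $G$ over any preorder $Q$ has the same assumptions and the same extensions as $F$, then $Q$ contains $P$ or $|G|\geq2^{m^{1/4}}$.
\end{theorem}

\begin{proof}
We may assume that $d=|P|\geq2$. Let $\Gamma=[dM]\times[d+1]$, viewed as $dM$ rows of length $d+1$. The \emph{holes} of $S\subseteq\Gamma$ are the elements of $\Gamma\setminus S$. Let $S\in\JJ$ iff
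\begin{itemize}
\item exactly $M$ rows have holes, and no row has more than two; and
\item when these $M$ rows, in increasing order, are matched with the edges of $K_m$ in a fixed order, the rows with two holes are exactly the edges of a $k$-clique.
\end{itemize}
All members of $\JJ$ have the same size $w'$, and membership is decidable in polynomial time. Each element of $\Gamma$ lies in some member of $\JJ$ and is a hole of another.

Let $\Gamma^*$ be the union of the blocks of the cascade of $\JJ$ over $P$. The framework $F$ has the assumptions in $\Gamma^*$, with their values, and the \emph{switches} $s_0$ and $s_A$ for $A\in\Gamma^*$. All switches get one maximal value of $P$. A set is inconsistent in $F$ iff it contains
\begin{itemize}
\item two switches, or
\item $s_0$ and a set that is inconsistent in the cascade, or
\item $s_A$, $A$ and $B$, for distinct $A,B\in\Gamma^*$ with $A\not<B$.
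\end{itemize}
By Lemma~\ref{lem:circ}, $F$ can be realized at polynomial size. No switch is below anything. So by \eqref{eq:P}, the extensions containing $s_0$ are the sets $\{s_0\}\cup E$ with $E$ an extension of the cascade. Also by \eqref{eq:P}, for each $A\in\Gamma^*$ the sets
\[
Y_A=\{s_A,A\}\cup\{B\in\Gamma^*:A<B\}\qquad\text{and}\qquad Z_A=\{s_A\}\cup(\Gamma^*\setminus\{A\})
\]
are extensions. (In $Z_A$, the assumption $A$ is excluded by $s_A$ together with any other member of its block.)

Let $G$ have the same assumptions and extensions as $F$, with $|G|<2^{m^{1/4}}$. Write $\prec$ for its strict order on assumptions, and keep $<$ for that of $F$. Condition \eqref{eq:P} in $G$ gives an exchange principle:
\begin{equation}\label{eq:exchange}
\text{if $E,E'$ are extensions, $B\notin E$ and $(E\setminus\{A\})\cup\{B\}\subseteq E'$, then $A\not\prec B$.}
\end{equation}

\emph{Step 1: on $\Gamma^*$, $A\prec B$ implies $A<B$.} If $A\neq B$ and $A\not<B$, apply \eqref{eq:exchange} to $Y_A$ and $Z_A$.

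\emph{Step 2: $s_0$ is $\prec$-maximal.} Let $A\in\Gamma^*$. By Lemma~\ref{lem:cascade}(1), some extension $E\ni s_0$ omits $A$ and some other $B\in\Gamma^*$. Then $(E\setminus\{s_0\})\cup\{s_A\}\subseteq Z_A$ and $(E\setminus\{s_0\})\cup\{A\}\subseteq Z_B$. By \eqref{eq:exchange}, neither $s_0\prec s_A$ nor $s_0\prec A$.

\emph{Step 3: if $q$ covers $p$ in $P$ and $x\in\Gamma_p$, then fewer than $M$ rows of $\Gamma_q$ have two elements that are not $\prec$-above $x$.} Suppose that there are $M$ such rows. Match them in increasing order with the edges $e$ of $K_m$, and let $y_e,y'_e$ be two such elements in the row of $e$. Let $I=\{q'\in P:q'>p,\ q'\neq q\}$, and fix a member $V_{q'}\subseteq\Gamma_{q'}$ of $\JJ$ for each $q'\in I$. For a graph $H$ put
\[
O(H)=\{y_e:e\in K_m\}\cup\{y'_e:e\in H\},\qquad
T(H)=\{s_0,x\}\cup\bigcup_{q'\in I}V_{q'}\cup\big(\Gamma_q\setminus O(H)\big).
\]
A member of $\JJ$ with all its holes in $O(H)$ exists iff $H$ has a $k$-clique. We show that the test set $T(H)$ is consistent in $G$ iff $H$ has a $k$-clique, which contradicts \eqref{eq:AB}.

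If $H$ has a $k$-clique, then $T(H)$ is included in an extension by Lemma~\ref{lem:cascade}(1), and so is consistent. Conversely, let $T(H)$ be consistent in $G$. Enumerate $\Gamma^*$ as follows:
\begin{enumerate}
\item the blocks $\Gamma_{q'}$ with $q'\in I$, top-down for $<$, each starting with $V_{q'}$;
\item the set $\Gamma_q\setminus O(H)$, and then $x$;
\item everything else, top-down for $<$.
\end{enumerate}
This enumeration is top-down for $\prec$. Indeed, since $q$ covers $p$, every value above a member of $I\cup\{q\}$ lies in $I$. So Step~1 takes care of all elements but $x$. For $x$ we use in addition that no member of $O(H)$ is $\prec$-above $x$.

A linear extension of a suborder can be extended to one of the whole order. So we can insert the switches and obtain a top-down enumeration for $G$, which by Step~2 may start with $s_0$. Complete $\emptyset$ along it in $G$. By Proposition~\ref{prop:ext} the result $E$ is an extension of $G$, and hence of $F$.

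We check by induction that, up to and including $x$, the elements added are exactly those in $T(H)$. An element of $T(H)$ is added because $T(H)$ is consistent. Any other element before $x$ is a second switch, or lies in some $\Gamma_{q'}\setminus V_{q'}$ and comes after $V_{q'}$. Adding it would give $E$ two switches, or $s_0$ and more than $w'$ elements of one block. No extension of $F$ has either property.

Thus $T(H)\subseteq E$. Since $s_0,x\in E$, Lemma~\ref{lem:cascade}(2) gives $E\cap\Gamma_q\in\JJ$. Its holes lie in $O(H)$, so $H$ has a $k$-clique.

\emph{Step 4: a copy of $P$.} Working upwards through $P$, we choose $x_q\in\Gamma_q$ such that $x_p\prec x_q$ whenever $q$ covers $p$. Suppose that this fails at $q$. Colour each $y\in\Gamma_q$ by a value $p$ covered by $q$ for which $x_p\not\prec y$. There are at most $d$ colours, so each row has two elements of the same colour. Among the $dM$ rows, at least $M$ have such a pair in one common colour. This contradicts Step~3.

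By transitivity, $p<q$ implies $x_p\prec x_q$. The converse holds by Step~1. So $Q$ contains $P$.
\end{proof}

\begin{corollary}
Under $\lex$, a finite preorder $P$ translates into a preorder $Q$ with no new assumptions iff $Q$ contains $P$.
\end{corollary}

\begin{proof}
If $Q$ contains $P$, change the valuation. Otherwise apply Theorem~\ref{thm:rigid}.
\end{proof}

By contrast, Theorem~\ref{thm:upper} translates every finite $P$ into $\twotwo$ with three new assumptions.

\section{Related Work}\label{sec:related}

\subsubsection*{On the relation between attack, conflict and preference.}
The closest earlier question is that of Kaci, van der Torre and Weydert \cite{KTW}. They characterized, by an acyclicity condition, the abstract attack relations that arise from a symmetric conflict relation and a transitive preference. Bienvenu and Bourgaux \cite[Theorem~23]{BB} extended this to acyclic preferences. These results keep the attack relation fixed, and many frameworks fail their conditions. We keep only the extensions fixed. Then every finite flat framework with a stable extension can be decomposed into conflict and preference, and the shape of the order decides the cost.

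\subsubsection*{On the relation between $\ABAc$ and preferred repairs.}
Condition \eqref{eq:P} is Pareto optimality in the sense of Staworko, Chomicki and Marcinkowski \cite{SCM}, who also use greedy completion. On weak orders it yields Brewka's preferred subtheories \cite{Brewka}. The correspondence with stable extensions, and with preferred extensions for transitive priorities, is proved in \cite{BB}. Related results for contrapositive $\ABA$ appear in \cite{HS,AH}. We claim no novelty for Proposition~\ref{prop:ext}. The complexity analysis in \cite{BB} gives the same bounds for repair checking and query entailment with priority levels as with Pareto-optimal repairs over arbitrary transitive priorities. In our setting the two are separated by succinctness.

\subsubsection*{On the succinctness of priorities.}
Grosof \cite{Grosof} transformed prioritized defaults into parallel ones. He suggested, without a lower bound, that priorities may save exponentially many defaults. Theorem~\ref{thm:levels} proves a saving of this kind at every level, although for a different formalism and measure of size. Liberatore \cite{Liberatore} showed that obtaining a given result by merging \emph{fixed} bases can require arbitrarily many priority classes. In our lower bounds, the rules, the contraries and the valuation may all be redesigned.

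\subsubsection*{On the techniques.}
Comparing non-monotonic formalisms by succinctness goes back to \cite{GKPS}. Monotone circuit bounds were applied to encodings with auxiliary variables in \cite{BKNW}. Sending all failed candidates to one fixed set, as in Theorem~\ref{thm:upper}, resembles the saturation technique of \cite{EG}. The sampling step in Lemma~\ref{lem:main} is Adleman's argument \cite{Adleman}.

\section{Conclusion}

We asked whether the translation of priorities into asymmetric attacks can be reversed. For finite flat frameworks with a stable extension, it can be reversed at polynomial size and with boundedly many new assumptions exactly over the wide pairs of an order and a lifting. We end with three observations and the questions they leave open.

\smallskip
\noindent
(1) Contraposition is a real restriction on concise modelling over narrow orders. Over wide orders it costs little, since two or three assumptions that exploit incomparability recover every non-empty family of stable sets.

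\smallskip
\noindent
(2) The liftings of \cite{HPS} differ in succinctness. On $\twoone$ the universal liftings simulate asymmetric attacks with two new assumptions, whereas $\lex$ needs exponential size even with $n^{1-\delta}$.

\smallskip
\noindent
(3) We have not classified the translations between interval orders under $\lex$ with boundedly many new assumptions, nor those under the universal liftings with none. Non-flat frameworks and grounded semantics are also outside the scope of our results.

\end{document}
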